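# The Cost of Not Transposing: Tight Bounds for One-Round Linear Secret Resharing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributed Matrix Mechanism passes packed secret sharings from one client committee to the next in a single round, with constant overhead and despite dropouts. Its resharing protocol has a side effect: the secrets arrive *transposed*. We ask whether this can be avoided. For committees of $n$ parties, $\Theta(n)$ secrets per sharing and a constant fraction of dropouts, we show that a linear one-round protocol that leaves the secrets in place has overhead $\Omega(n)$. If it may apply one fixed permutation inside every sharing, the optimal overhead is $\Theta(\sqrt n)$. Both results follow from a single formula, which expresses the cost of resharing through the degree needed to interpolate on a set of points in the plane. The upper bound is a new perfectly secure protocol without preprocessing. The lower bound holds even with free preprocessing and no privacy requirement.

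## 1 Introduction

In Federated Learning with correlated noise and an untrusted server, secret state has to outlive the clients who hold it. Bienstock, Kumar and Polychroniadou (2025) achieve this in their Distributed Matrix Mechanism (DMM). Each committee of $n$ clients stores the state in packed secret sharings, with $k$ secrets per sharing. It hands them to the next committee with a protocol called $\mathsf{LRP}$, which takes one round and tolerates dropouts. The *overhead* of $\mathsf{LRP}$, meaning the number of field elements sent per secret, is constant when $k=\Theta(n)$.

A footnote in that paper records that $\mathsf{LRP}$ changes the packing. The secret in slot $a$ of sharing $l$ ends up in slot $l$ of sharing $a$. This matters because DMM adds sharings that have been reshared different numbers of times. One can compensate by having every second committee pack its fresh values in transposed order. Still, the transposition looks like an artifact that a better protocol would remove. We therefore ask:

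*How much does one round of resharing cost, as a function of where the secrets must end up?*

**Our Contributions.** We answer this question for protocols that are linear over the field of the sharing, as $\mathsf{LRP}$ is. Suppose that slots sit at evaluation points $\alpha_a$ before the handoff and $\beta_b$ after it. Mark the point $(\alpha_a,\beta_b)$ whenever data must move from slot $a$ to slot $b$. Let $\Delta$ be the least integer such that polynomials of degree less than $\Delta$ in each variable can take arbitrary values on the marked points.

**1)** We give a protocol that moves $r$ field elements along every marked pair with amortized total communication $O(nr\Delta)$. It is perfectly secure against semi-honest parties, tolerates dropouts and needs no preprocessing (Section 3).

**2)** We prove that $\Omega(nr\Delta)$ is necessary (Section 4). Table 1 lists three consequences. The identity is among the most expensive maps, because its marked points lie on a line. Since two transpositions give the identity, one round and two rounds differ by a factor of $\Theta(n)$ for this task. We also show that *every* invertible map with constant overhead connects a constant fraction of all pairs of slots, as the transposition does.

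**3)** As a by-product, we find the amortized cost of linear one-round degree reduction for ordinary Shamir sharings. With $t_c$ corruptions and the best choice of sharing degree, it is $\Theta(n^2/(n-2t_c))$.

| Map applied during the handoff | Earlier upper bound | Optimal overhead |
|---|---|---|
| Transposition of each $k\times k$ block | $O(1)$, by $\mathsf{LRP}$ | $\Theta(1)$ |
| One slot permutation for all sharings, best choice | $O(n)$, naive resharing | $\Theta(\sqrt n)$ |
| Identity | $O(n)$, naive resharing | $\Theta(n)$ |

*Table 1: Overhead of linear one-round resharing for $k=\Theta(n)$. See Corollary 4.2.*

**Related Work.** Resharing by dealing shares of shares goes back to Ben-Or et al. (1988) and Gennaro et al. (1998), and packing to Franklin and Yung (1992). Several rounds make the problem much cheaper. Baron et al. (2015) redistribute packed sharings with constant overhead, and Goyal et al. (2022) transform packed sharings with $O(n)$ amortized communication each. Huang and Bruck (2017) use packed sharings of shares for two-round repair. In fluid multiparty computation, Bienstock et al. (2023) obtain linear communication by spreading the work over consecutive committees. We study a single handoff, with standard sharings as its input and output.

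The lower bounds of Damgård et al. (2016; 2019) cover nonlinear protocols, but give at most order $n$ per gate. Ours reach $n^2$ per sharing for linear protocols. We know of no earlier bound that depends on how the slots are rearranged.

Our by-product is closest to two works. Cramer et al. (2007) obtain one-round multiplication with linear bandwidth from a modified sharing scheme whose secrets lie in an extension field. Zhang et al. (2026) prove a tight trade-off between communication and corruption threshold for fluid computation based on threshold sharing. The observation that a lower corruption threshold buys communication in the unpacked case is therefore not ours.

Our protocol stores data in Taylor coefficients, in the spirit of Woodruff and Yekhanin (2005) and of polynomial codes (Yu et al., 2017). Our lower bound uses the classical principle that a failure of interpolation in the plane is explained by a curve through many of the points (Ellia and Peskine, 1990; Eisenbud et al., 1996). Its degree condition is dual to that of Polishchuk and Spielman (1994). We prove the versions that we need.

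## 2 Preliminaries

### 2.1 Packed Secret Sharing

Let $\mathbb F$ be a finite field. The sending committee uses distinct points $x_1,\dots,x_n,\alpha_1,\dots,\alpha_k\in\mathbb F$. An *input sharing* is a polynomial $p$ of degree less than $D$. Sender $i$ holds $p(x_i)$, and slot $a$ contains the secret $p(\alpha_a)$. Likewise, the receiving committee uses distinct points $y_1,\dots,y_n,\beta_1,\dots,\beta_k$ and *output sharings* of degree less than $E$.

Each committee has at most $t_c$ corrupted parties, and at most $t_d$ senders drop out. We write $N=n-t_d$ and always assume $t_c+k\le D\le N$ and $t_c+k\le E\le n$.

We use the standard description of the dual of a Reed–Solomon code. There are nonzero constants $w_1,\dots,w_n,w'_1,\dots,w'_k$ such that $q_1,\dots,q_n$ are the shares of an output sharing with secrets $s_1,\dots,s_k$ if and only if

$$\sum_j w_jG(y_j)\,q_j=\sum_b w'_bG(\beta_b)\,s_b\quad\text{for all } G\in\mathbb F[y] \text{ with } \deg G\le n+k-1-E. \tag{1}$$

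### 2.2 Problem Statement and Security Model

The senders hold $m$ input sharings, written as a vector $p\in\mathbb F[x]^m$. A public linear map $L$ is given by blocks $L_{ba}\in\mathbb F^{m\times m}$. The receivers must obtain output sharings $q\in\mathbb F[y]^m$ with

$$q(\beta_b)=\sum_a L_{ba}\,p(\alpha_a)\qquad\text{for all } b\in[k].$$

In a *one-round protocol*, each sender sends one private message, of fixed length, to each receiver. As in $\mathsf{LRP}$, the server only forwards messages, and the receivers learn the set $\Gamma$ of senders who did not drop out. The output must be correct with probability one, for every $p$ and every $\Gamma$ with $|\Gamma|\ge N$. The *cost* $W$ is the total number of field elements sent, and the *overhead* is $W/(km)$.

A protocol is *linear* if, once $\Gamma$ and all randomness are fixed, each message is an $\mathbb F$-affine function of its sender's shares and each output share is an $\mathbb F$-affine function of the messages received. In our lower bounds, the parties' randomness may be correlated arbitrarily, provided that it is independent of $p$.

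A protocol is *perfectly secure* if the following hold against a semi-honest adversary who corrupts at most $t_c$ senders and $t_c$ receivers.

1. For every input and all coins of the corrupted parties, the messages from honest senders to corrupted receivers are uniformly distributed.
2. Given the input and the adversary's view, $q$ is uniform among the output sharings that have the correct secrets and agree with the corrupted receivers' shares.

### 2.3 Interpolation in the Plane

For $d=(d_1,d_2)$, let $R_d$ be the space of polynomials with degree at most $d_1$ in $x$ and $d_2$ in $y$. The *bidegree* of a polynomial is its pair of degrees, and pairs are compared coordinatewise. We say that $R_d$ *interpolates on* a finite set if every function on that set is the restriction of an element of $R_d$.

**Definition 2.1.** The *pattern* of $L$ is $Z(L)=\{(\alpha_a,\beta_b):L_{ba}\neq0\}$. For a nonempty finite set $Z$ of points, $\Delta(Z)$ is the least $\Delta$ such that $R_{(\Delta-1,\Delta-1)}$ interpolates on $Z$.

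For $z=(\alpha_a,\beta_b)$ we write $L_z=L_{ba}$. Counting dimensions, and interpolating on the $k\times k$ grid of slots, shows that every nonempty pattern satisfies

$$\sqrt{|Z|}\le\Delta(Z)\le k. \tag{2}$$

## 3 Resharing Protocol for Any Linear Map

Our protocol uses spare degrees on both sides of the handoff. Define the *slack* $\sigma$ and a related parameter $\theta$ by

$$\sigma=\min\{N-D,\ E-t_c-k\},\qquad \theta=\lfloor\sigma/2\rfloor+1.$$

**Naive Protocol.** In the classical method, each sender deals a sharing of each of its shares. This costs $n^2$ per sharing, so the overhead is $n^2/k$.

**Our Protocol.** Fix a point $z=(\alpha_a,\beta_b)$ and put $\xi_z=x-\alpha_a$ and $\eta_z=y-\beta_b$. Given sharings $p_0,\dots,p_s$, consider the polynomial $\sum_l\xi_z^l\eta_z^{s-l}p_l(x)$. Sender $i$ can evaluate it at $(x_i,y_j)$. Its part of degree $s$ at $z$ is $\sum_l p_l(\alpha_a)\xi_z^l\eta_z^{s-l}$. Thus one field element per link carries $s+1$ secrets, while the degree grows by only $s$. We do this at all points of the pattern at once.

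Let $Z$ be a pattern and let $s\ge0$ satisfy $(s+1)\Delta(Z)\le\theta$. For each $z\in Z$, choose a polynomial $\chi_z$ of degree less than $\Delta(Z)$ in each variable that equals $1$ at $z$ and $0$ on the rest of $Z$. For $0\le l\le s$, define

$$V_{z,l}=\chi_z^{s+1}\,\xi_z^{\,l}\,\eta_z^{\,s-l},\qquad U_{z,l}=\chi_z^{s+1}\,\xi_z^{\,s-l}\,\eta_z^{\,l}.$$

In each variable, these have degree at most $(s+1)\Delta(Z)-1\le\sigma/2$.

Let $[P]_z$ be the coefficient of $\xi_z^s\eta_z^s$ when $P$ is expanded in powers of $\xi_z$ and $\eta_z$. Define

$$\phi(P)=\sum_{z=(\alpha_a,\beta_b)\in Z}w'_b\,[P]_z .$$

An element of $R_{(n-1,n-1)}$ is determined by its values at the points $(x_i,y_j)$. Hence there are public constants $\phi_{ij}$ with

$$\phi(P)=\sum_{i,j}w_j\,\phi_{ij}\,P(x_i,y_j)\qquad\text{for all }P\in R_{(n-1,n-1)}. \tag{3}$$

**Lemma 3.1.** *Let $z=(\alpha_a,\beta_b)$ and $z'$ be in $Z$, and let $P$ be any polynomial. Then $\phi(U_{z,l}V_{z',l'}P)$ equals $w'_bP(z)$ if $(z,l)=(z',l')$, and equals $0$ otherwise.*

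*Proof.* Each $U$ and each $V$ vanishes to order $s$ at its own point, and to order at least $s+1$ at the other points of $Z$. The coefficient $[\cdot]_{z''}$ belongs to a monomial of total degree $2s$, so it is zero unless $z''=z=z'$. In that case, the part of degree $2s$ of the product is $P(z)\,\xi_z^{s-l+l'}\eta_z^{s+l-l'}$. ∎

---

**Protocol 1: Moving $s+1$ secrets along every pair in $Z$**

**Inputs:** Input sharings $p_{z,l}$, for $z\in Z$ and $0\le l\le s$.

**Sender $i$:** Sample a uniform polynomial $\zeta_i$ of degree less than $t_c+k$ that vanishes at every $\beta_b$. Send to each receiver $j$ the single element

$$M_{ij}=\phi_{ij}\sum_{z,l}V_{z,l}(x_i,y_j)\,p_{z,l}(x_i)+\zeta_i(y_j).$$

**Receiver $j$:** Let $\Lambda(x)=\prod_{i\notin\Gamma}(x-x_i)$. For each $z=(\alpha_a,\beta_b)\in Z$ and each $l$, output

$$q_{z,l}^{\,j}=\sum_{i\in\Gamma}\frac{\Lambda(x_i)}{\Lambda(\alpha_a)}\,U_{z,l}(x_i,y_j)\,M_{ij}.$$

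---

**Lemma 3.2.** *The values $(q^{\,j}_{z,l})_j$ form an output sharing with $p_{z,l}(\alpha_a)$ in slot $b$ and zero in all other slots.*

*Proof.* The masks contribute the values at $y_j$ of a linear combination of the polynomials $U_{z,l}(x_i,y)\zeta_i(y)$. These have degree less than $t_c+k+\sigma/2\le E$ and vanish at every $\beta_b$. So the masks contribute a sharing of zero.

Let $\hat q_j$ be the remaining contribution. Since $\Lambda$ vanishes at the dropped senders, the sum defining $\hat q_j$ may be taken over all $i\in[n]$. Let $\deg G\le n+k-1-E$. Each polynomial $U_{z,l}V_{z',l'}\Lambda(x)p_{z',l'}(x)G(y)$ has degree at most $\sigma+t_d+D-1\le n-1$ in $x$, and at most $\sigma+n+k-1-E\le n-1$ in $y$. By (3) and Lemma 3.1,

$$\sum_jw_jG(y_j)\,\hat q_j=\frac1{\Lambda(\alpha_a)}\sum_{z',l'}\phi\big(U_{z,l}V_{z',l'}\,\Lambda\,p_{z',l'}\,G\big)=w'_b\,G(\beta_b)\,p_{z,l}(\alpha_a).$$

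The claim follows from (1). ∎

**General Maps.** Suppose that every block of $L$ has rank at most $r$, and that $Z=Z(L)$ has $\Delta(Z)\le\theta$. Factor $L_z=B_zA_z$ with $A_z\in\mathbb F^{r\times m}$ and $B_z\in\mathbb F^{m\times r}$. For each $z$, the senders locally compute their shares of the $r$ sharings $A_zp$. They then run $\lceil r/(s+1)\rceil$ parallel copies of Protocol 1, with $s+1=\lfloor\theta/\Delta(Z)\rfloor$.

For each $z=(\alpha_a,\beta_b)$, the receivers obtain $r$ sharings $q_z$ with $A_zp(\alpha_a)$ in slot $b$ and zero elsewhere. Hence $\sum_zB_zq_z$ has the required secrets.

If $\Delta(Z)>\theta$, divide the slots on each side into $\lceil k/\theta\rceil$ groups of size at most $\theta$. This splits $Z$ into at most $\lceil k/\theta\rceil^2$ parts, each with $\Delta\le\theta$. Treat the parts in parallel and add the results.

**Security.** The masks $\zeta_i$ hide the messages. To make the output sharings uniform as well, we use the Vandermonde technique of Damgård and Nielsen (2007). In the same round, each sender $i$ deals a uniform output sharing $\zeta'_i$ of zero. The receivers form the sharings $\sum_{i\in\Gamma}x_i^u\zeta'_i$ for $0\le u<N-t_c$, and add each one to a different output. Running $\lceil m/(N-t_c)\rceil$ copies covers all outputs. We prove perfect security in Section B.

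**Communication Complexity.** Each copy of either step costs $n^2$. This gives the following.

**Theorem 3.3.** *Let $L\ne0$ have blocks of rank at most $r$, and let $\Delta=\Delta(Z(L))$. There is a perfectly secure linear one-round protocol for $L$, without preprocessing, of cost at most*

$$n^2\Big(K+\Big\lceil\frac m{N-t_c}\Big\rceil\Big),\qquad\text{where } K=\begin{cases}\big\lceil r/\lfloor\theta/\Delta\rfloor\big\rceil&\text{if }\Delta\le\theta,\\[2pt] r\lceil k/\theta\rceil^2&\text{otherwise.}\end{cases}$$

## 4 Optimal Communication for Resharing

We now show that this protocol is optimal up to a constant factor. Fix a constant $\gamma>0$. We call the parameters *regular* if

$$D=E,\qquad t_d\ge\gamma n,\qquad t_c+k+\gamma n\le D\le N-\gamma n.$$

An example is $t_c=t_d=n/6$, $k=n/3$ and $D=2n/3$. Hidden constants depend only on $\gamma$, and $n$ is large in terms of $\gamma$. The three theorems of this section are proved in Section A.

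**Theorem 4.1.** *Let the parameters be regular. Let $L\neq0$ be a map whose nonzero blocks all have rank $r$, and let $\Delta=\Delta(Z(L))$. Every linear one-round protocol for $L$ has cost $\Omega(nr\Delta)$. There is a perfectly secure one with cost $O(nr\Delta+nm+n^2)$.*

For example, applying a nonzero matrix $M\in\mathbb F^{k\times k}$ inside every sharing means $L_{ba}=M_{ba}I_m$. For $m\ge n$, the optimal cost is then $\Theta(n\Delta)$ per sharing.

The lower bound uses only $D=E$, $t_d\ge\gamma n$ and $k+\gamma n\le D\le N$. It therefore also covers the choice $D=t_c+k$ made in $\mathsf{LRP}$, when $t_c\ge\gamma n$. The assumption on dropouts is needed. Without dropouts, and with the same points on both sides, sender $i$ could correctly forward its shares to receiver $i$.

**Corollary 4.2.** *Let the parameters be regular, and let $m\ge n$ be a multiple of $k$. The following hold for linear one-round protocols.*

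*(a) Transposing each block of $k$ sharings has optimal overhead $\Theta(n/k)$. So does rotating the $l$-th sharing by $l$ slots, for all $l$.*

*(b) Applying the same slot permutation to all sharings has overhead $\Omega(n/\sqrt k)$, for every permutation and all evaluation points. If $\mathbb F$ is a prime field, $\alpha_a=\beta_a=-a$ and $k>1$ is a square, an explicit involution attains $O(n/\sqrt k)$.*

*(c) If $\alpha_a=\beta_a$ for all $a$, the identity has optimal overhead $\Theta(n)$.*

*Proof.* In (a), all $k^2$ blocks have rank $m/k$, and $\Delta=k$ by (2).

In (b), $r=m$ and $|Z|=k$, so $\Delta\ge\sqrt k$. For $k=h^2$, take the permutation that exchanges base-$h$ digits:

$$1+u+hv\ \mapsto\ 1+v+hu\qquad(0\le u,v<h).$$

Its pattern is the image of an $h\times h$ grid under an affine map of determinant $1-k\neq0$. Polynomials of total degree at most $2h-2$ interpolate on the grid, and invertible affine maps preserve total degree. Hence $\Delta\le2h-1$.

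In (c), $r=m$ and the pattern consists of $k$ points on the line $x=y$. On that line, $R_{(d,d)}$ restricts to the polynomials of degree at most $2d$. Hence $\Delta=\lceil(k+1)/2\rceil$. ∎

The protocol in (b) keeps each vector of secrets in its own sharing and gives all sharings the same layout. Any two of its outputs can still be added coordinate by coordinate.

**Arbitrary Invertible Maps.** The next bound needs no assumption on the ranks of the blocks.

**Theorem 4.3.** *Let the parameters be regular and let $L$ be invertible. Every linear one-round protocol for $L$ has overhead $\Omega\big(n/\sqrt{|Z(L)|}\big)$. In particular, constant overhead requires $|Z(L)|=\Omega(n^2)$.*

By Corollary 4.2, this is tight at both extremes, $|Z(L)|=k$ and $|Z(L)|=k^2$.

**Degree Reduction.** Now take $k=1$, $t_d=0$, $L=I_m$, $D=2\tau+1$ and $E=\tau+1$. This is the step that follows the local multiplication of Shamir sharings of degree $\tau$.

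**Theorem 4.4.** *Let $t_c\le\tau<n/2$. Every linear one-round protocol that reduces $m$ sharings from degree $2\tau$ to degree $\tau$ has cost*

$$W\ge\frac{n(n-\tau)}{n-2\tau}\,m\ \ge\ \frac{n^2m}{2(n-2t_c)}.$$

*For $\tau=t_c+\lfloor(n-2t_c-1)/3\rfloor$, there is a perfectly secure one with cost at most $7n^2m/(n-2t_c)+2n^2$.*

For $n=2t_c+1$, the classical protocol is thus within a factor of two of every linear protocol, however many sharings are batched.

## 5 Conclusion

The transposition in $\mathsf{LRP}$ is what allows its constant overhead. Every invertible linear handoff with that overhead must connect slots just as densely, up to a constant factor. Leaving the secrets in place costs a factor of $\Theta(n)$, and the best common slot permutation costs $\Theta(\sqrt n)$.

Our bounds are asymptotic, and we claim no speedup at the committee sizes used in the DMM experiments. We prove security only against semi-honest parties. The lower bounds assume linearity over $\mathbb F$. They leave open nonlinear protocols, as well as protocols that are linear only over a subfield, like the repair schemes of Guruswami and Wootters (2016). A tight formula for blocks of unequal ranks is also open.

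# Supplementary Material

## A Proofs for Section 4

### A.1 From Protocols to Matrices

Consider a linear protocol for $L$. Fix its randomness and a set $\Gamma$ of exactly $N$ senders. The output on input $0$ is a sharing of zero, so we may subtract it from every output. Receiver $j$ then outputs

$$q(y_j)=\sum_{i\in\Gamma}\Phi_{ij}\,p(x_i)$$

for some matrices $\Phi_{ij}\in\mathbb F^{m\times m}$. Each $\Phi_{ij}$ factors through the message from $i$ to $j$, so

$$W\ge\sum_{i,j}\operatorname{rank}\Phi_{ij}. \tag{4}$$

Here and below, $i$ ranges over $\Gamma$. Applying (1) to products $p(x)G(y)$ and taking sums gives

$$\sum_{i,j}w_j\Phi_{ij}P(x_i,y_j)=\sum_{a,b}w'_bL_{ba}P(\alpha_a,\beta_b)\qquad\text{for all }P\in R^{\,m}_{(D-1,\ n+k-1-E)}. \tag{5}$$

These linear identities, all ranks, and $\Delta$ are unchanged by field extension. For the lower bounds we therefore work over the algebraic closure of $\mathbb F$.

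### A.2 Two Interpolation Lemmas

**Lemma A.1.** *Let $g$ be a nonconstant squarefree polynomial of bidegree $e$, let $S$ be a finite set of its zeros, and let $c=(c_1,c_2)$ be a pair of nonnegative integers. Suppose that every irreducible factor of $g$, of bidegree $(u,v)$, vanishes at no more than $c_1v+c_2u$ points of $S$. Then $R_{c+3e}$ interpolates on $S$.*

*Proof.* We first find a second polynomial that vanishes on $S$. Let $f$ be an irreducible factor of $g$, of bidegree $(u,v)$. In $R_{c+e}$, the multiples of $f$ have codimension

$$(c_1+e_1+1)v+(c_2+e_2+1)u-uv>c_1v+c_2u.$$

So some $P_f\in R_{c+e}$ vanishes at all zeros of $f$ in $S$ and is not divisible by $f$. Put $P=\sum_fP_f\cdot g/f$ and $c'=c+2e$. Then $P\in R_{c'}$ and every term vanishes on $S$. Each $f$ divides all terms but one, so $P$ is coprime to $g$.

View $g$ and $P$ as forms of bidegrees $e$ and $c'$ on $\mathbb P^1\times\mathbb P^1$. Since $e$ is the exact bidegree of $g$, neither line at infinity is a component of $g$. The two forms thus have finitely many common zeros. Interpolation by forms of a given bidegree does not depend on the coordinates on each $\mathbb P^1$. After Möbius changes of $x$ and $y$, we may assume that no common zero has an infinite coordinate.

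The coefficient of $x^{e_1}$ in $g$ and the coefficient of $x^{c'_1}$ in $P$ are now binary forms in $y$, of degrees $e_2$ and $c'_2$, without a common zero. By Sylvester's resultant criterion, they generate all binary forms of degree at least $e_2+c'_2$.

Let $d\ge e+c'$ and $F\in R_{d+(1,0)}$. We can therefore cancel the coefficient of $x^{d_1+1}$ in $F$ by subtracting

$$x^{d_1+1-e_1}A(y)\,g+x^{d_1+1-c'_1}B(y)\,P,\qquad \deg A\le d_2-e_2,\quad\deg B\le d_2-c'_2.$$

So $F$ agrees on $S$ with an element of $R_d$. The same holds with $x$ and $y$ exchanged. By induction, every polynomial agrees on $S$ with an element of $R_{e+c'}=R_{c+3e}$. ∎

**Lemma A.2.** *For every nonempty finite set $Z$ there is an irreducible polynomial of bidegree $(u,v)$, with $u,v\le\sqrt{|Z|}$, that vanishes at no fewer than $(u+v)\Delta(Z)/11$ points of $Z$.*

*Proof.* Let $h=\lfloor\sqrt{|Z|}\rfloor$. Since $(h+1)^2>|Z|$, some nonzero $g\in R_{(h,h)}$ vanishes on $Z$, and we may take it squarefree. For each irreducible factor of $g$, of bidegree $(u,v)$, divide its number of zeros in $Z$ by $u+v$. Let $\kappa$ be the largest of these ratios.

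Summing over the factors gives $h^2\le|Z|\le2h\kappa$, so $1\le h\le2\kappa$. Lemma A.1 with $c=(\lceil\kappa\rceil,\lceil\kappa\rceil)$ gives

$$\Delta(Z)\le\lceil\kappa\rceil+3h+1\le7\kappa+2\le11\kappa.\qquad ∎$$

### A.3 Lower Bound for Sparse Rows

*Row $b$* of $L$ consists of the blocks $L_{b1},\dots,L_{bk}$. The next proposition is the core of the lower bound.

**Proposition A.3.** *Let $\rho\ge1$ be an integer with $\frac{D-\rho}N-\frac En\ge\varepsilon>0$, and put $\lambda=\lfloor\varepsilon N/16\rfloor$. Let $Z\subseteq Z(L)$ be nonempty. Suppose that for every $z\in Z$, the block $L_z$ has rank at least $r$ and lies in a row with at most $\rho$ nonzero blocks. Then*

$$W\ge\tfrac13\,\lambda\,r\,\min\{\Delta(Z),\lambda\}.$$

*Proof.* We may assume $\lambda\ge1$. If $|Z|>\lambda^2$, replace $Z$ by a subset of size $\lambda^2$. By (2), this leaves $\min\{\Delta(Z),\lambda\}$ unchanged. So assume $|Z|\le\lambda^2$.

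Put $d^*=(D-\rho,\ n-E)$. By hypothesis,

$$d^*_1/N+d^*_2/n\ge1+\varepsilon. \tag{6}$$

Both terms on the left are at most $1$, so both are at least $\varepsilon$. Hence $d^*\ge(16\lambda,16\lambda)$.

*Step 1: a family of subspaces.* Let $Q=\bigoplus_{i,j}\operatorname{im}\Phi_{ij}$. By (4), $\dim Q\le W$. For a vector $P$ of $m$ bivariate polynomials, define

$$\pi(P)=\big(\Phi_{ij}P(x_i,y_j)\big)_{i,j}\in Q,\qquad\text{and let }Q_d=\pi(R_d^{\,m}).$$

We claim that

$$P\in R^{\,m}_{d^*}\ \text{ and }\ \pi(P)=0\quad\Longrightarrow\quad L_zP(z)=0\ \text{ for all }z\in Z. \tag{7}$$

To see this, let $z=(\alpha_a,\beta_b)$ and multiply $P$ by

$$\prod_{b'\ne b}(y-\beta_{b'})\prod_{a'\neq a:\ L_{ba'}\ne0}(x-\alpha_{a'}).$$

The product satisfies the degree bounds in (5). The left side of (5) is then zero, and the right side is a nonzero multiple of $L_zP(z)$. This proves (7).

*Step 2: a curve through many points of $Z$.* Lemma A.2 gives an irreducible $g$ of bidegree $(u,v)\le(\lambda,\lambda)$ with exactly $\kappa(u+v)$ zeros in $Z$, where $\kappa\ge\Delta(Z)/11$. Let $Z_0$ consist of $\min\{\kappa,\lambda\}(u+v)$ of these zeros.

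Let $S$ be the set of points $(x_i,y_j)$, with $i\in\Gamma$, at which $g$ vanishes. Slot points differ from share points, so $S$ and $Z_0$ are disjoint. For the same reason, the irreducible polynomial $g$ is not a multiple of any $x-x_i$ or $y-y_j$. It therefore has at most $v$ zeros on each line $x=x_i$, and at most $u$ on each line $y=y_j$.

Let $c=d^*-(8\lambda,8\lambda)$. By (6), $c_1/N+c_2/n\ge1$. Hence

$$|S|\le\min\{Nv,\ nu\}\le c_1v+c_2u,\qquad\text{and so}\qquad|S\cup Z_0|\le(c_1+\lambda)v+(c_2+\lambda)u.$$

By Lemma A.1, $R_d$ interpolates on $S\cup Z_0$ whenever $d\ge d^*-(4\lambda,4\lambda)$.

*Step 3: dimension growth.* Let $d^*-(4\lambda,4\lambda)\le d\le d^*$. Let $Q[S]$ be the sum of the components of $Q$ indexed by $S$. Consider the linear map

$$\psi:Q_d\to Q[S]\oplus\bigoplus_{z\in Z_0}\operatorname{im}L_z,\qquad\pi(P)\mapsto\Big(\pi(P)|_S,\ (L_zP(z))_{z\in Z_0}\Big).$$

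It is well defined by (7), and onto by Step 2. Therefore

$$\dim Q_d\ge\dim\ker\psi+\dim Q[S]+r|Z_0|.$$

Let $g$ act on $Q$ by multiplying component $(i,j)$ by $g(x_i,y_j)$. This action has kernel $Q[S]$ and sends $\pi(P)$ to $\pi(gP)$. Since $g$ vanishes on $S\cup Z_0$, it maps $Q_{d-(u,v)}$ into $\ker\psi$. Hence

$$\dim\ker\psi\ge\dim Q_{d-(u,v)}-\dim Q[S].$$

The terms $\dim Q[S]$ cancel, which leaves

$$\dim Q_d\ge\dim Q_{d-(u,v)}+r|Z_0|. \tag{8}$$

*Step 4: summation.* Let $J=\lceil4\lambda/(u+v)\rceil$. Inequality (8) applies to $d=d^*-h\cdot(u,v)$ for $h=0,\dots,J-1$. Adding these inequalities gives

$$W\ge\dim Q_{d^*}\ge Jr|Z_0|\ge4\lambda r\min\{\kappa,\lambda\}\ge\tfrac4{11}\,\lambda r\min\{\Delta(Z),\lambda\}.\qquad ∎$$

### A.4 Lower Bound for Dense Rows

**Lemma A.4.** *Let $H(y)$ be a matrix of polynomials of degree less than $E$. For every $\beta$,*

$$\sum_j\operatorname{rank}H(y_j)\ge(n-E+1)\operatorname{rank}H(\beta).$$

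*Proof.* Let $h=\operatorname{rank}H(\beta)$, and take an $h\times h$ minor that is nonzero at $\beta$. It has degree at most $h(E-1)$. At each $y_j$ it vanishes to order at least $h-\operatorname{rank}H(y_j)$. Summing over $j$ gives the claim. ∎

**Proposition A.5.** *Suppose that some row of $L$ has exactly $\rho\ge1$ nonzero blocks, each of rank at least $r$. Then $W\ge(n-E+1)\,r\min\{\rho,\ D-\rho\}$.*

*Proof.* Let $b$ be that row. For $0\le u<D$, let $T_u(y)$ be the matrix polynomial such that the input $x^u\mathbf v$ produces the output $T_u(y)\mathbf v$ for every vector $\mathbf v$. It has degree less than $E$, and

$$T_u(y_j)=\sum_ix_i^u\,\Phi_{ij},\qquad T_u(\beta_b)=\sum_a\alpha_a^u\,L_{ba}.$$

Let $h=\min\{\rho,\lceil D/2\rceil\}$, and form the block Hankel matrix $H(y)=(T_{u+v}(y))_{0\le u,v<h}$. The matrix $(x_i^{u+v})_{u,v}$ has rank one, so $\operatorname{rank}H(y_j)\le\sum_i\operatorname{rank}\Phi_{ij}$. By (4) and Lemma A.4, it remains to bound $\operatorname{rank}H(\beta_b)$ from below.

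Since the field is infinite, there are an $r\times m$ matrix $B$ and an $m\times r$ matrix $C$ such that $BL_{ba}C$ is invertible for all $\rho$ nonzero blocks. Let $\mathcal V$ be the $h\times\rho$ Vandermonde matrix of the corresponding points $\alpha_a$, which has rank $h$. Then

$$(I_h\otimes B)\,H(\beta_b)\,(I_h\otimes C)=(\mathcal V\otimes I_r)\,\operatorname{diag}(BL_{ba}C)\,(\mathcal V^{\top}\otimes I_r).$$

By Sylvester's rank inequality, this has rank at least $(2h-\rho)r\ge r\min\{\rho,D-\rho\}$. ∎

### A.5 Proof of Theorem 4.1

For the upper bound, regularity gives $\theta\ge\gamma n/2$ and $N-t_c\ge\gamma n$. If $\Delta\le\theta$, the number $K$ in Theorem 3.3 is at most $2r\Delta/\theta+1$. If $\Delta>\theta$, then $K=O(r)=O(r\Delta/n)$. In both cases the cost is $O(nr\Delta+nm+n^2)$.

For the lower bound, note that $N\ge D\ge\gamma n$ and

$$\frac DN-\frac Dn=\frac{D\,t_d}{Nn}\ge\gamma^2 .$$

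Let $\rho$ be the largest number of nonzero blocks in a row of $L$.

If $\rho\le\gamma^2N/2$, apply Proposition A.3 with $\varepsilon=\gamma^2/2$ and $Z=Z(L)$. Here $\lambda=\Omega(n)$ and $\Delta\le n$, so $W=\Omega(nr\Delta)$.

If $\rho>\gamma^2N/2$, apply Proposition A.5. We have $D-\rho\ge D-k\ge\gamma n$ and $n-E\ge t_d\ge\gamma n$. Hence $W=\Omega(n^2r)=\Omega(nr\Delta)$. ∎

### A.6 Proof of Theorem 4.3

Let $\nu=|Z(L)|\le k^2$. First suppose that $2\nu/k>\gamma^2N/2$. Then $\sqrt\nu\ge\nu/k=\Omega(n)$, so it suffices to show $W\ge km$. This holds because the map from inputs to output secrets has rank $km$ and factors through the messages.

Now suppose that $2\nu/k\le\gamma^2N/2$. At least $k/2$ rows have at most $2\nu/k$ nonzero blocks. Since $L$ is invertible, the ranks of the blocks in each row sum to at least $m$. List the ranks of the nonzero blocks in these rows as $r_1\ge r_2\ge\cdots$. The list has at most $\nu$ entries, and its sum is at least $km/2$.

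Since $\sum_{h\le\nu}h^{-1/2}\le2\sqrt\nu$, some index $h$ satisfies $r_h\sqrt h\ge km/(4\sqrt\nu)$. Let $Z$ consist of the points of the first $h$ blocks in the list. By (2), $\Delta(Z)\ge\sqrt h$. Proposition A.3, with $\varepsilon=\gamma^2/2$, $\rho=\lfloor2\nu/k\rfloor$ and $r=r_h$, gives

$$W=\Omega\big(n\,r_h\sqrt h\big)=\Omega\big(nkm/\sqrt\nu\big).\qquad ∎$$

### A.7 Proof of Theorem 4.4

Let $I$ be a set of $n-2\tau$ senders. Let $p_I$ be the scalar polynomial of degree $2\tau$ that vanishes at the other senders' points and equals $1$ at $\alpha_1$. On input $p_I\mathbf v$, the protocol outputs $H(y)\mathbf v$ for a matrix polynomial $H$ of degree at most $\tau$, with

$$H(\beta_1)=I_m,\qquad H(y_j)=\sum_{i\in I}p_I(x_i)\,\Phi_{ij}.$$

By Lemma A.4, $\sum_{i\in I}\sum_j\operatorname{rank}\Phi_{ij}\ge(n-\tau)m$. Averaging over $I$ and using (4) gives $W\ge n(n-\tau)m/(n-2\tau)$. The second inequality follows from $t_c\le\tau<n/2$.

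For the stated value of $\tau$, the slack is $\sigma=\lfloor(n-2t_c-1)/3\rfloor$, so $\theta\ge(n-2t_c)/6$. The pattern is a single point, so $\Delta=1$. Theorem 3.3 gives cost at most

$$n^2\Big(\Big\lceil\frac m\theta\Big\rceil+\Big\lceil\frac m{n-t_c}\Big\rceil\Big)\le\frac{7n^2m}{n-2t_c}+2n^2.\qquad ∎$$

## B Security Proof

We verify the two conditions of Section 2.2 for the protocol of Theorem 3.3.

**Messages.** Every field element sent by an honest sender $i$ is either a value $\zeta'_i(y_j)$ or has a value $\zeta_i(y_j)$ added to it. These polynomials are independent across senders and copies. Each equals $\prod_b(y-\beta_b)$ times a uniform polynomial with at least $t_c$ coefficients. Its values at any $t_c$ receivers are therefore jointly uniform. This proves the first condition.

**Outputs.** Let $\mathcal K$ be the space of output sharings that vanish at all slots and at all corrupted receivers. The output vectors with the correct secrets and the given corrupted shares form a coset of $\mathcal K^m$.

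Condition on the input, the adversary's view and all the masks $\zeta_i$. The honest polynomials $\zeta'_i$ are then independent, and each is uniform on a coset of $\mathcal K$. The set $\Gamma$ contains at least $N-t_c$ honest senders, and their columns in the Vandermonde matrix $(x_i^u)$ have full rank $N-t_c$. So the sharings $\sum_{i\in\Gamma}x_i^u\zeta'_i$ are also independent and uniform on cosets of $\mathcal K$. A different one is added to each output, which proves the second condition. ∎
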